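# A Short Proof of the KL Bound for Sequentially Steered Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential steering approximates a reward-tilted distribution by reweighting each reverse transition of a diffusion model. Keller, Transue, Li, Wang, and Wang bounded the KL error of this procedure in terms of the errors in the score and in the intermediate potentials. Their proof passes through an intermediate tilted chain and treats the two errors by separate arguments. We give a shorter proof that treats both at once. The inequality $\log y\le y-1$ bounds the divergence by the expectation of a nonnegative function, and a single change of measure then removes the tilt. This recovers the theorem under the same assumptions and improves two of its three constants.

## 1 Introduction

Diffusion models (cf. [5, 10]) are trained to sample a data distribution $p_0$, but applications often call for the *reward-tilted* distribution

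$$\tilde p_0(x)\propto p_0(x)\exp(\beta R(x)), \tag{1}$$

where $R$ is a reward and $\beta>0$. One test-time approach multiplies each learned reverse transition by an intermediate potential and renormalizes. The RpCN algorithm of Keller et al. [7] samples these transitions with preconditioned Crank–Nicolson (pCN) updates [2]. Its main guarantee [7, Theorem 4.1] bounds the KL divergence between the target (1) and the output, assuming that each transition is sampled exactly.

Related error analyses fall into two groups. The first concerns locally reweighted chains. Heng et al. [4] expand the path likelihood ratio and bound the KL divergence through logarithmic Bellman residuals averaged under the target. Rohatgi et al. [9] and Zhu and Lu [12] study such samplers for language models, the latter proving a total variation bound under a uniform bound on the Bellman error. In these results, the target and the sampler have the same base kernels. The second group concerns the stability of a posterior under changes to its prior and likelihood [11, 3]. There the base law may change, but normalization takes place only once.

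The theorem of [7] combines an inexact base chain with normalization at every step, and it measures all errors under the untilted marginals. The only proof we know is the original one. It introduces the exactly tilted learned chain and compares it with the target by means of an auxiliary Bernoulli variable. It then compares that chain with the sampler through exponential moments and several changes of measure. This suggests a question:

*Can one elementary estimate control the score error and the potential error together?*

### 1.1 Our Contribution

We show that it can. We write the likelihood ratio of the target path to the generated path as a product and apply $\log y\le y-1$ to its factors. The resulting upper bound is the expectation of a nonnegative function, so it transfers in one step to the untilted chain, where the hypotheses apply.

This proves [7, Theorem 4.1] in full (Section 3). With $B=\beta(R_{\max}-R_{\min})$, the factor $e^B+e^{2B}(e^B-1)/B$ in front of the potential error becomes $e^B$, and the coefficient of the linear score error is divided by $e^B$.

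The ingredients are classical. Telescoping likelihood ratios for reweighted chains appear in [4] and [7]. Making an entropy integrand nonnegative before changing measure is the idea of the Holley–Stroock perturbation argument [6]; see also [1, Section 3.3]. We follow [7] in passing to path space and in using Pinsker's inequality for a single transition. Our contribution is to apply the Holley–Stroock idea to the whole likelihood ratio, which makes the auxiliary constructions of [7] unnecessary.

## 2 Background

This section fixes the model of [7] and states the standard facts that we use.

### 2.1 Diffusion Models

The reference and learned reverse processes have path densities

$$p(x_{0:T})=p_T(x_T)\prod_{t=1}^{T}p(x_{t-1}\mid x_t),\qquad p^\theta(x_{0:T})=p_T(x_T)\prod_{t=1}^{T}p^\theta(x_{t-1}\mid x_t).$$

As in the analysis of [7], the two processes share their initial law, $p_t$ is the law of $x_t$ under $p$, and the transitions are Gaussian:

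$$\begin{aligned}
p(\cdot\mid x_t)&=\mathcal N\big(a_tx_t+g_t\nabla\log p_t(x_t),\ \tau_t^2I\big),\\
p^\theta(\cdot\mid x_t)&=\mathcal N\big(a_tx_t+g_t\,s_\theta(x_t,t),\ \tau_t^2I\big).
\end{aligned} \tag{2}$$

Here $s_\theta$ is the learned score, and $a_t$, $g_t$ and $\tau_t>0$ are scalars. We write $Q_t$ for averaging over the learned step that produces $x_t$:

$$Q_tf(x_{t+1})=\int f(x_t)\,p^\theta(x_t\mid x_{t+1})\,\mathrm dx_t\quad(t<T),\qquad Q_Tf=\int f(x_T)\,p_T(x_T)\,\mathrm dx_T.$$

### 2.2 Intermediate Potentials

The target (1) is the $x_0$-marginal of the path density

$$\tilde p=\frac{e^{\beta R(x_0)}}{Z}\,p,\qquad Z=\mathbb E_p\big[e^{\beta R(x_0)}\big]. \tag{3}$$

The intermediate potential of the learned model is

$$h_t^\theta(x_t)=\mathbb E_{p^\theta}\big[e^{\beta R(x_0)}\mid x_t\big].$$

RpCN replaces it with a tractable approximation $\bar h_t^\theta$. If every step, including the initial draw, is reweighted by $\bar h_t^\theta$ and sampled exactly, the generated path has density

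$$\tilde p^\theta=p^\theta\prod_{t=0}^{T}\frac{\bar h_t^\theta}{Q_t\bar h_t^\theta}. \tag{4}$$

In such formulas, a potential with index $t$ is evaluated at $x_t$. Its average under $Q_t$ is evaluated at $x_{t+1}$, and is a constant when $t=T$. The output distribution $\tilde p_0^\theta$ is the $x_0$-marginal of (4).

### 2.3 KL Divergence

We use three textbook facts (cf. [8]).

- **Data processing.** Taking marginals does not increase $D_{\mathrm{KL}}$.
- **Gaussian formula.** $D_{\mathrm{KL}}\big(\mathcal N(m,\tau^2I)\,\|\,\mathcal N(m',\tau^2I)\big)=\|m-m'\|^2/(2\tau^2)$.
- **Pinsker's inequality.** If $0\le f\le M$, then $\mathbb E_\nu f\le\mathbb E_\mu f+M\sqrt{D_{\mathrm{KL}}(\mu\,\|\,\nu)/2}$.

## 3 Theoretical Analysis

We keep the two assumptions of [7]: the reweighted steps are sampled exactly, and both $e^{\beta R}$ and $\bar h_t^\theta$ take values in $[e^{\beta R_{\min}},e^{\beta R_{\max}}]$. Appendix A states them formally and gives the proof.

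**Theorem 3.1.** *Let Assumptions A.1 and A.2 hold, and put $B=\beta(R_{\max}-R_{\min})$. Let $\delta_t,\eta_t\in[0,\infty)$ satisfy*

$$\mathbb E_{p_t}\big[\|s_\theta(x_t,t)-\nabla\log p_t(x_t)\|^2\big]\le\delta_t^2\quad(1\le t\le T),\qquad \mathbb E_{p_t}\big[(\bar h_t^\theta-h_t^\theta)^2\big]\le\eta_t^2\quad(0\le t\le T).$$

*Then*

$$D_{\mathrm{KL}}(\tilde p_0\,\|\,\tilde p_0^\theta)\le e^B\left[\sum_{t=1}^T\frac{g_t^2\delta_t^2}{2\tau_t^2}+e^{-\beta R_{\min}}\sum_{t=0}^T\eta_t+(e^B-1)\sum_{t=1}^T\frac{|g_t|\delta_t}{2\tau_t}\right]. \tag{5}$$

*In particular, the bound of [7, Theorem 4.1] holds:*

$$D_{\mathrm{KL}}(\tilde p_0\,\|\,\tilde p_0^\theta)\le C_0\sum_{t=1}^T\delta_t^2+C_1\sum_{t=0}^T\eta_t+C_2\sum_{t=1}^T\delta_t, \tag{6}$$

*where*

$$C_0=e^B\max_{1\le t\le T}\frac{g_t^2}{2\tau_t^2},\qquad C_1=e^{-\beta R_{\min}}\Big(e^B+e^{2B}\frac{e^B-1}{B}\Big),\qquad C_2=e^{2B}(e^B-1)\max_{1\le t\le T}\frac{|g_t|}{2\tau_t}.$$

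The coefficients of $\delta_t^2$, $\eta_t$ and $\delta_t$ in (5) are at most $C_0$, $C_1$ and $e^{-B}C_2$, respectively, so (6) follows from (5) term by term. The second summand of $C_1$ is not needed, and at $B=0$ it may be assigned any nonnegative value.

**Remark 3.2.** *The Gaussian form (2) enters only through the bound (10) on the expected one-step divergences $\kappa_t$. The estimate (11), stated in terms of $\kappa_t$, holds for any two chains with positive transition densities and a common initial law. It requires only $L^1$ control of the potential error.*

## 4 Conclusion

The KL guarantee for RpCN follows from a telescoping product, the inequality $\log y\le y-1$, one change of measure, and standard one-step estimates. Changing measure only once also lowers the dependence on the reward range. Like the original theorem, the result concerns exact local sampling and does not address the mixing time of pCN.

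## A Technical Proofs

### A.1 Proof of Theorem 3.1

**Assumption A.1** (Exact local sampling)**.** The state $x_T$ is drawn from the density proportional to $p_T\bar h_T^\theta$. For $t=T-1,\dots,0$, the state $x_t$ is then drawn from the density proportional to $p^\theta(\cdot\mid x_{t+1})\,\bar h_t^\theta$. Equivalently, the generated path has density (4).

**Assumption A.2** (Bounded range)**.** We have $R_{\min}\le R\le R_{\max}$, and $e^{\beta R_{\min}}\le\bar h_t^\theta\le e^{\beta R_{\max}}$ for $0\le t\le T$.

*Proof of Theorem 3.1.* Multiplying $e^{\beta R}$ and all potentials by $e^{-\beta R_{\min}}$ leaves $\tilde p$, $\tilde p^\theta$ and $B$ unchanged, and multiplies each $\eta_t$ by that factor. We may therefore assume $R_{\min}=0$. Then $e^{\beta R}$, the potentials, and their averages all lie in $[1,e^B]$. In particular, $\tilde p\le e^Bp$. Set

$$r=p^\theta/p,\qquad \varepsilon_t=\bar h_t^\theta-h_t^\theta,\qquad \varepsilon_t^\pm=\max(\pm\varepsilon_t,0),\qquad Z^\theta=\mathbb E_{p^\theta}\big[e^{\beta R(x_0)}\big].$$

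**Step 1: likelihood ratio.** We have $h_0^\theta=e^{\beta R}$. The Markov and tower properties give $Q_th_t^\theta=h_{t+1}^\theta$ for $t<T$, and $Q_Th_T^\theta=Z^\theta$. Hence $\prod_{t=0}^T\big(h_t^\theta/Q_th_t^\theta\big)$ telescopes to $e^{\beta R(x_0)}/Z^\theta$, and dividing (3) by (4) gives

$$\frac{\tilde p}{\tilde p^\theta}=\frac1r\cdot\frac{Z^\theta}{Z}\cdot\prod_{t=0}^T\left(\frac{h_t^\theta}{\bar h_t^\theta}\cdot\frac{Q_t\bar h_t^\theta}{Q_th_t^\theta}\right). \tag{7}$$

Take logarithms and apply $\log y\le y-1$ to every fraction except $1/r$. The denominators are at least $1$, so

$$\frac{h_t^\theta}{\bar h_t^\theta}-1=\frac{-\varepsilon_t}{\bar h_t^\theta}\le\varepsilon_t^-,\qquad \frac{Q_t\bar h_t^\theta}{Q_th_t^\theta}-1=\frac{Q_t\varepsilon_t}{Q_th_t^\theta}\le Q_t(\varepsilon_t^+).$$

Moreover, $Z^\theta/Z=\mathbb E_{\tilde p}[r]$ by (3). Averaging under $\tilde p$ therefore yields

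$$D_{\mathrm{KL}}(\tilde p\,\|\,\tilde p^\theta)\le\mathbb E_{\tilde p}\Big[(r-1-\log r)+\sum_{t=0}^T\big(\varepsilon_t^-+Q_t(\varepsilon_t^+)\big)\Big]. \tag{8}$$

**Step 2: change of measure.** The integrand in (8) is nonnegative, so we may replace $\tilde p$ by its upper bound $e^Bp$. Using $\mathbb E_p[r]=1$ on the right and data processing on the left, we obtain

$$D_{\mathrm{KL}}(\tilde p_0\,\|\,\tilde p_0^\theta)\le e^B\,\mathbb E_p\Big[-\log r+\sum_{t=0}^T\big(\varepsilon_t^-+Q_t(\varepsilon_t^+)\big)\Big]. \tag{9}$$

**Step 3: one-step errors.** The initial laws cancel in $r$, so $\mathbb E_p[-\log r]=\sum_{t=1}^T\kappa_t$, where

$$\kappa_t:=\mathbb E_{p_t}\Big[D_{\mathrm{KL}}\big(p(\cdot\mid x_t)\,\|\,p^\theta(\cdot\mid x_t)\big)\Big]\le\frac{g_t^2\delta_t^2}{2\tau_t^2} \tag{10}$$

by (2) and the Gaussian formula. For $t<T$, apply Pinsker's inequality to the two transitions from $x_{t+1}$ and the function $\varepsilon_t^+\in[0,e^B-1]$. Averaging over $x_{t+1}\sim p_{t+1}$ and using the concavity of the square root gives

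$$\mathbb E_p\big[Q_t(\varepsilon_t^+)\big]\le\mathbb E_p[\varepsilon_t^+]+(e^B-1)\sqrt{\kappa_{t+1}/2}.$$

For $t=T$, we have $Q_T(\varepsilon_T^+)=\mathbb E_p[\varepsilon_T^+]$ by definition.

**Conclusion.** Since $\varepsilon_t^-+\varepsilon_t^+=|\varepsilon_t|$, substitution into (9) gives

$$D_{\mathrm{KL}}(\tilde p_0\,\|\,\tilde p_0^\theta)\le e^B\left[\sum_{t=1}^T\kappa_t+\sum_{t=0}^T\mathbb E_{p_t}|\varepsilon_t|+(e^B-1)\sum_{t=1}^T\sqrt{\kappa_t/2}\right]. \tag{11}$$

Now (10) and the Cauchy–Schwarz bound $\mathbb E_{p_t}|\varepsilon_t|\le\eta_t$ prove (5), and hence (6). $\square$

### A.2 Comparison with the Original Proof

Both proofs use the tower property for $h_t^\theta$ and the three facts of Section 2.3. The following parts of [7, Appendix A] are no longer needed.

- **The tilted marginals and kernels.** The original proof derives the marginals of the target from the potentials of the reference chain. It also constructs the initial law and kernels of the exactly tilted learned chain. We need only the product (7), and the reference potentials never appear.
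- **The separate argument for the score error.** The original proof adjoins a Bernoulli variable to the path and applies the KL chain rule in two orders. Here the score error is the term $r-1-\log r$ in (8), and it is handled by the same two inequalities as the potential error.
- **The exponential moments and mixed laws.** The original proof writes $Q_t\bar h_t^\theta/Q_th_t^\theta$ as an exponential moment under a tilted kernel. Bounding these moments requires a convexity estimate, three density comparisons, two auxiliary laws per time step, and a further use of data processing. We keep the ratio of linear averages and use only $\tilde p\le e^Bp$.

The last of these simplifications accounts for the smaller constants in (5).
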